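\documentclass{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A short proof of sum-of-squares exactness for\\ quadratic optimization over roots of unity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sum-of-squares hierarchy for optimizing a function of $n$ variables that range over the $m$'th roots of unity. Al-Sulami, Fawzi and Sun proved that level $\lfloor n/2\rfloor+1$ is exact when each term of the objective involves at most two variables. Their proof rests on a chordal cover of a Cayley graph and on the decomposition theorem for positive semidefinite matrices with chordal sparsity. We give a self-contained proof that takes one application of the pigeonhole principle and one choice of orthonormal basis. The same lines give level $\lfloor (n+d)/2\rfloor$ for terms in at most $d$ variables, and lead to the improved level $\lceil n/2\rceil$ for Hermitian quadratic forms.
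\end{abstract}

\section{Introduction}

Fix integers $n\ge1$ and $m\ge2$, and let $B_m\subset\CC$ be the set of $m$'th roots of unity. Given an $n\times n$ Hermitian matrix $Q$, quadratic optimization over roots of unity asks for
\begin{equation}\label{eq:problem}
\begin{aligned}
\text{max } & z^*Qz\\
\text{s.t. } & z\in B_m^n.
\end{aligned}
\end{equation}
The case $m=2$ contains the maximum cut problem, while larger values of $m$ occur in signal detection and in the vector Potts model; see \cite{afs} for references. The sum-of-squares hierarchy bounds \eqref{eq:problem} from above by a sequence of semidefinite programs. The main theorem of Al-Sulami, Fawzi and Sun \cite{afs} says that these bounds reach the optimum after about $n/2$ levels. The purpose of this paper is to prove that theorem by elementary linear algebra.

\subsection{Contributions}

\paragraph{A direct proof of exactness}
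The monomials $z^\alpha$ with $\alpha\in\ZZ_m^n$ form a basis for the complex functions on $B_m^n$. A function is \emph{supported} on a set of monomials if it lies in their span. We grade monomials as in \cite{afs}.

\begin{definition}\label{def:level}
For $\alpha\in\ZZ_m^n$ and $j\in\ZZ_m$, let $n_j(\alpha)$ count the entries of $\alpha$ that equal $j$. For an integer $k\ge0$, put
\[
\cM(k)=\{z^\alpha:\ n_j(\alpha)\le k\text{ for all } j\ne0\}.
\]
A function on $B_m^n$ is a \emph{$k$-sum-of-squares} if it equals a finite sum $\sum_r|g_r|^2$ with every $g_r:B_m^n\to\CC$ supported on $\cM(k)$.
\end{definition}

Here is the main theorem of \cite{afs}, in the stronger of the two forms stated there.

\begin{theorem}[{\cite[Theorem 4]{afs}}]\label{thm:afs}
Let $f:B_m^n\to\RR$ be nonnegative, and suppose that $f$ is a linear combination of monomials involving at most two variables each. Then $f$ is a $(\lfloor n/2\rfloor+1)$-sum-of-squares.
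\end{theorem}

Our proof starts from the identity $f=\sum_r|\sqrt f\,u_r|^2$, which holds for every orthonormal basis $(u_r)$ of the functions on $B_m^n$. We choose the basis so that each $\sqrt f\,u_r$, once multiplied by a power of $z_1\cdots z_n$, has the required support. No outside result is used.

\paragraph{Sharper and more general bounds}
With no extra step, the argument shows that every nonnegative function supported on $\cM(d)$ is a $\lfloor(n+d)/2\rfloor$-sum-of-squares (Theorem \ref{thm:main}). The case $d=2$ contains Theorem \ref{thm:afs}. When $m\ge3$, Hermitian forms already fall under $d=1$. We obtain the following bound, which saves one level over \cite[Theorem 1]{afs} for even $n$.

\begin{corollary}\label{cor:hermitian}
For every $m\ge2$, a Hermitian form that is nonnegative on $B_m^n$ is a $\lceil n/2\rceil$-sum-of-squares. Consequently level $\lceil n/2\rceil$ of the hierarchy for \eqref{eq:problem} is exact.
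\end{corollary}

\subsection{Related work}

The case $m=2$ of Corollary \ref{cor:hermitian} was conjectured by Laurent \cite{laurent} and proved by Fawzi, Saunderson and Parrilo \cite{fsp}. Their method applies to any finite abelian group. It covers a Cayley graph by a chordal graph, splits a Gram matrix of $f$ along the maximal cliques by the chordal decomposition theorem (see \cite{agler}), and translates each piece by a character. Sakaue, Takeda, Kim and Ito \cite{sakaue} used this method for binary polynomials of degree $d$. Their bound $\lceil(n+d-1)/2\rceil=\lfloor(n+d)/2\rfloor$ is the case $m=2$ of Theorem \ref{thm:main}. The proof of Theorem \ref{thm:afs} in \cite{afs} follows the same route, and we know of no earlier proof that avoids it.\footnote{See also the journal article \cite{afs-journal}, which we have not been able to consult. Theorem numbers and comparisons refer to the arXiv versions of \cite{afs} and \cite{fsp}. The zonotope reformulation in \cite{afs} is an independent result and is not treated here.}

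Several ingredients of our proof come from this literature. The idea of moving the support of $g$ by a character, which leaves $|g|^2$ unchanged, is due to \cite{fsp}. The powers of $z_1\cdots z_n$ are the characters chosen in \cite{afs}. The inner products in \eqref{eq:orth} below are, up to normalization, entries of the Gram matrix in \cite[Proposition 3]{fsp}. Splitting off orthogonal subspaces is a geometric form of Cholesky elimination, which also underlies Kakimura's proof of the chordal decomposition theorem \cite{kakimura}. Finally, Yang, Ye and Zhi \cite{yyz} use the pointwise square root $\sqrt f$ to compute sparse certificates. What we add is the cyclic family of subspaces \eqref{eq:W}, and the observation that their orthogonality is the only thing one has to check.

\subsection{Paper organization}

Section \ref{sec:prelim} records two standard facts. Section \ref{sec:sos} proves Theorem \ref{thm:main}, deduces Theorem \ref{thm:afs} and Corollary \ref{cor:hermitian}, and compares the argument with the earlier one. Section \ref{sec:conclusions} describes what remains open.

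\subsection{Notations}

We write $z^\alpha=z_1^{\alpha_1}\cdots z_n^{\alpha_n}$ and $\one=(1,\dots,1)\in\ZZ_m^n$. Arithmetic on exponents is modulo $m$, so $\overline{z^\alpha}=z^{-\alpha}$ on $B_m^n$. The complex functions on $B_m^n$ form a space of dimension $N=m^n$, with inner product
\[
\langle g,h\rangle=\sum_{z\in B_m^n}\overline{g(z)}\,h(z).
\]
Products, absolute values and square roots of functions are taken pointwise.

\section{Preliminaries}\label{sec:prelim}

\subsection{Supports}

Distinct monomials are orthogonal, since $\sum_{w\in B_m}w^j=0$ for every nonzero $j\in\ZZ_m$. Thus a function $g$ is supported on $\cM(k)$ if and only if
\begin{equation}\label{eq:support}
\langle z^\alpha,g\rangle=0\qquad\text{whenever $n_j(\alpha)>k$ for some $j\ne0$.}
\end{equation}

\subsection{Orthonormal bases}

Let $u_1,\dots,u_N$ be an orthonormal basis of the functions on $B_m^n$. The square matrix $(u_r(z))_{z,r}$ has orthonormal columns, and therefore orthonormal rows. In particular,
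\begin{equation}\label{eq:rows}
\sum_{r=1}^N|u_r(z)|^2=1\qquad\text{for all }z\in B_m^n.
\end{equation}

\section{Moment-sum-of-squares hierarchy}\label{sec:sos}

In sum-of-squares form, level $k$ of the hierarchy for \eqref{eq:problem} minimizes $t$ subject to $t-z^*Qz$ being a $k$-sum-of-squares. Every feasible $t$ is an upper bound on \eqref{eq:problem}, so the level is exact as soon as the optimal value of \eqref{eq:problem} is feasible. The next theorem supplies the certificates.

\begin{theorem}\label{thm:main}
Let $d\ge0$ be an integer, and let $f:B_m^n\to\RR$ be nonnegative and supported on $\cM(d)$. Then $f$ is a $k$-sum-of-squares for $k=\lfloor(n+d)/2\rfloor$.
\end{theorem}

\begin{proof}
For each $j\in\ZZ_m$, including $j=0$, let
\begin{equation}\label{eq:W}
W_j=\operatorname{span}\{\sqrt f\,z^\alpha:\ n_j(\alpha)>k\}.
\end{equation}
These subspaces are pairwise orthogonal. Indeed, suppose that $n_i(\alpha)>k$ and $n_j(\beta)>k$ with $i\ne j$. By the pigeonhole principle, at least $2(k+1)-n>d$ positions $\ell$ have both $\alpha_\ell=i$ and $\beta_\ell=j$. Hence $n_{i-j}(\alpha-\beta)>d$, and since $f$ is supported on $\cM(d)$,
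\begin{equation}\label{eq:orth}
\langle\sqrt f\,z^\alpha,\sqrt f\,z^\beta\rangle=\langle z^{\alpha-\beta},f\rangle=0.
\end{equation}

We can therefore take an orthonormal basis of each $W_j$ and extend their union to an orthonormal basis $u_1,\dots,u_N$ of all functions on $B_m^n$. Each $u_r$ either lies in one of the $W_j$ or is orthogonal to all of them. In both cases there is an $s_r\in\ZZ_m$ such that $u_r\perp W_j$ for all $j\ne s_r$. Put
\[
g_r=(z_1\cdots z_n)^{-s_r}\sqrt f\,u_r .
\]
Then $\sum_r|g_r|^2=f\sum_r|u_r|^2=f$ by \eqref{eq:rows}. If $n_j(\alpha)>k$ for some $j\ne0$, then $\sqrt f\,z^{\alpha+s_r\one}\in W_{j+s_r}$ and $j+s_r\neq s_r$, so
\[
\langle z^\alpha,g_r\rangle=\langle\sqrt f\,z^{\alpha+s_r\one},u_r\rangle=0.
\]
By \eqref{eq:support}, every $g_r$ is supported on $\cM(k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:afs}]
A monomial in at most two variables belongs to $\cM(2)$. Apply Theorem \ref{thm:main} with $d=2$.
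\end{proof}

The argument never divides by $f$, and the spanning sets in \eqref{eq:W} may be dependent or empty, so zeros of $f$ need no separate treatment. The functions $g_r$ can also be taken real-valued, as in the wording of \cite[Theorem 1]{afs}. Indeed, $n_j(-\alpha)=n_{-j}(\alpha)$ shows that $\cM(k)$ is closed under conjugation, so each $g_r$ may be replaced by its real and imaginary parts.

\begin{proof}[Proof of Corollary \ref{cor:hermitian}]
Let $f$ be a Hermitian form that is nonnegative on $B_m^n$, and set $k=\lceil n/2\rceil=\lfloor(n+1)/2\rfloor$. The function $f$ is a linear combination of $1$ and the monomials $z_a^{-1}z_b$ with $a\ne b$. If $m\ge3$, the exponents $-1$ and $1$ are distinct in $\ZZ_m$. Hence $f$ is supported on $\cM(1)$, and Theorem \ref{thm:main} applies with $d=1$.

For $m=2$ we recover the result of \cite{fsp} by the usual device of fixing one variable. We may assume $n\ge2$, as otherwise $f$ is constant. Since $f(-z)=f(z)$, we have $f(z)=h(z_1z_n,\dots,z_{n-1}z_n)$, where $h(y)=f(y,1)$. Theorem \ref{thm:main}, with $n-1$ variables and $d=2$, gives $h=\sum_r|h_r|^2$ with each $h_r$ of degree at most $k$. Thus
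\[
f(z)=\sum_r\bigl|z_n^k\,h_r(z_1z_n,\dots,z_{n-1}z_n)\bigr|^2 .
\]
A monomial $\prod_{a\in I}y_a$ of $h_r$ turns into $z_n^{k+|I|}\prod_{a\in I}z_a$. As $z_n^2=1$, this has degree $k$ if $|I|=k$, and degree at most $|I|+1\le k$ otherwise. So $f$ is a $k$-sum-of-squares.

Finally, let $t$ be the optimal value of \eqref{eq:problem}. On $B_m^n$ the nonnegative function $t-z^*Qz$ agrees with the Hermitian form $z^*(\frac tnI_n-Q)z$, so $t$ is feasible at level $k$.
\end{proof}

\paragraph{Comparison with the chordal proof}
The proof in \cite{afs} introduces $m$ overlapping cliques of monomials and makes four verifications. It bounds the change of $n_j$ along an edge of the Cayley graph. It shows by a case analysis that the cliques cover every edge. It checks the running intersection property to get chordality. It then checks that a translate of each clique fits inside $\cM(k)$. The certificate itself comes from \cite[Theorem 1]{fsp}, which depends in turn on the chordal decomposition theorem.

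The subspaces $W_1,\dots,W_{m-1}$ are built from the monomials that a certificate must \emph{avoid}, so there are no overlaps to analyze. Adding $W_0$ makes the family invariant under multiplication by $z_1\cdots z_n$. Because of this, the single relation \eqref{eq:orth} both produces the decomposition of $f$ and places the translated pieces in $\cM(k)$. It replaces the four verifications together with the two general theorems.

\section{Conclusions}\label{sec:conclusions}

Exactness of the sum-of-squares hierarchy over roots of unity comes down to the fact that two subsets of $\{1,\dots,n\}$, each of size greater than $(n+d)/2$, share more than $d$ elements. This gives the theorem of \cite{afs}, extends the bound $\lfloor(n+d)/2\rfloor$ of \cite{sakaue} to every $m$, and does the same for the bound $\lceil n/2\rceil$ of \cite{fsp}.

We have proved upper bounds only. For $m=2$, Theorem \ref{thm:main} is known to be sharp when $n$ is odd and $d$ is even with $2\le d<n$ \cite{laurent,klm}. For $m\ge3$, it is asked in \cite{afs} whether level $\lfloor n/2\rfloor+1$ is tight. Corollary \ref{cor:hermitian} shows that it is not tight for Hermitian forms in an even number of variables. We do not determine the smallest exact level, either for Hermitian forms or for the larger class in Theorem \ref{thm:afs}.

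\begin{thebibliography}{9}

\bibitem{agler}
J.~Agler, J.~W. Helton, S.~McCullough, and L.~Rodman, \emph{Positive semidefinite matrices with a given sparsity pattern}, Linear Algebra Appl., 107 (1988), pp.~101--149.

\bibitem{afs}
A.~Al-Sulami, H.~Fawzi, and S.~Sun, \emph{Exact algorithms for quadratic optimization over roots of unity}, arXiv:2508.02006, 2025.

\bibitem{afs-journal}
A.~Al-Sulami, H.~Fawzi, and S.~Sun, \emph{Convergence of the sum-of-squares hierarchy for quadratic optimization over roots-of-unity}, Optim. Lett., 20 (2026).

\bibitem{fsp}
H.~Fawzi, J.~Saunderson, and P.~A. Parrilo, \emph{Sparse sums of squares on finite abelian groups and improved semidefinite lifts}, Math. Program., 160 (2016), pp.~149--191. Preprint version: arXiv:1503.01207.

\bibitem{kakimura}
N.~Kakimura, \emph{A direct proof for the matrix decomposition of chordal-structured positive semidefinite matrices}, Linear Algebra Appl., 433 (2010), pp.~819--823.

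\bibitem{klm}
A.~Kurpisz, S.~Lepp\"anen, and M.~Mastrolilli, \emph{Tight sum-of-squares lower bounds for binary polynomial optimization problems}, arXiv:1605.03019, 2016.

\bibitem{laurent}
M.~Laurent, \emph{Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope}, Math. Oper. Res., 28 (2003), pp.~871--883.

\bibitem{sakaue}
S.~Sakaue, A.~Takeda, S.~Kim, and N.~Ito, \emph{Exact semidefinite programming relaxations with truncated moment matrix for binary polynomial optimization problems}, SIAM J. Optim., 27 (2017), pp.~565--582.

\bibitem{yyz}
J.~Yang, K.~Ye, and L.~Zhi, \emph{Computing sparse Fourier sum of squares on finite abelian groups in quasi-linear time}, arXiv:2201.03912, 2022.

\end{thebibliography}

\end{document}
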